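# Sugeno 積分ノルムによる近似に必要な重みの方向の個数について

Claude

*Autonomous unpublished manuscript*

## (On the number of weight directions needed for approximation in the Sugeno integral norm)

### 概要

4 層の正則ファジィ・ニューラル・ネットワークが用いる重みの方向を $m$ 個に制限し、Sugeno 積分ノルムによる近似の速さを調べる。入力が 3 次元以上ならば、一様ノルムでの最良の次数より真に速い近似が可能である。

We ask how fast four-layer regular fuzzy neural networks (RFNNs) with $m$ weight directions approximate a Lipschitz function of $n$ variables. In the uniform norm the optimal order is $m^{-1/(n-1)}$. In the Sugeno integral norm we obtain $1/m$ for $n=3$ and $m^{-1/\lceil (n-1)/3\rceil}\log m$ for $n\ge4$, for every finite fuzzy measure that is continuous from above. Over this class of measures the order is optimal for $n=3$, and optimal up to the logarithm for $n=4$.

**Keywords:** Fuzzy measure; Sugeno integral; Ridge function; Order of approximation; Regular fuzzy neural network

## 1 Introduction

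Once a class of networks is known to be universal, one wants to know how large a network must be to reach a given accuracy. With one layer of nonlinear units, a basic measure of size is the number $m$ of directions of the weight vectors, since units sharing a direction add up to one ridge function $g(\langle w,x\rangle)$. Maiorov [10] proved that $m$ ridge functions approximate functions with $r$ derivatives in $n$ variables with an $L^2$ error of exact order $m^{-r/(n-1)}$. This order is now known in every $L^p$, $1\le p\le\infty$ ([3, 4, 11]). In the fuzzy setting, Liu [8] proved uniform approximation by four-layer RFNNs, and Huang and Wu [6] analysed their accuracy. Li, Li and Yasuda [7] passed to the Sugeno integral norm, using uniform approximants on a closed set supplied by Lusin's theorem. We ask whether this change of norm saves directions.

It does as soon as $n\ge3$. For $m\geq2$ put

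$$\varepsilon_n(m)=\begin{cases}1/m,& n=2,3,\\ m^{-1/\lceil (n-1)/3\rceil}\log m,& n\ge4.\end{cases}$$

We show that the Sugeno error is $O(\varepsilon_n(m))$ for Lipschitz fuzzy-valued functions, and $O(\varepsilon_n(m)^r)$ for real functions with $r$ bounded derivatives. Thus Maiorov's bound is squared for $n=3$ and, up to logarithms, cubed for $n=4,7,10,\dots$. The same bounds hold in $L^p$ for $0<p<1$. To our knowledge, no order better than Maiorov's was known in either setting. We also prove the lower bound $cm^{-r}$ for a suitable measure satisfying the hypotheses of [7]. We do not determine the optimal order for $n\ge5$, the necessity of the logarithm for $n=4$, or a matching lower bound for Lebesgue measure itself.

The proof alternates two known devices. One is to let directions collide, which differentiates ridge functions. The other is the independence, in measure, of a function and its derivatives, which goes back to Lusin's theorem on primitives [9] and, in $L^p$, to Douady and Peetre [13]. The estimate that allows us to iterate them rests on the known splitting of the normal bundle of the twisted cubic by the directions towards two of its points (cf. [1]).

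## 2 Preliminaries

Throughout, $n\ge2$, $T$ is the closed unit ball of $\mathbb R^n$, and $\lambda$ is Lebesgue measure. A ***fuzzy measure*** is a monotone set function $\mu$ on the Borel subsets of $T$ with $\mu(\emptyset)=0$. We assume that $\mu$ is finite and ***continuous from above***: $A_k\downarrow A$ implies $\mu(A_k)\to\mu(A)$. Neither sub-additivity nor null-additivity is assumed. The ***Sugeno integral*** of a Borel function $f\ge0$ is

$$(S)\int_T f\,d\mu=\bigvee_{\alpha\ge0}\big[\alpha\wedge\mu(\{f\ge\alpha\})\big].$$

It never exceeds $\sup f$.

For an integer $r\ge1$, let $W^r$ be the set of continuous real functions on $T$ whose weak derivatives of orders $0,\dots,r$ are bounded by $1$. Let $\mathcal R_m^q$ be the set of maps

$$x\mapsto\sum_{i=1}^m g_i(\langle w_i,x\rangle),\qquad w_i\ne0,\quad g_i:\mathbb R\to\mathbb R^q\text{ continuous}.$$

**Theorem 2.1** ([3, Theorem 1.1 and Proposition 2.5]) *There are $c,C>0$, depending only on $n$ and $r$, such that:*

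(1) *for every $m$, some $f\in W^r$ satisfies $\|f-R\|_{L^1(T)}\ge cm^{-r/(n-1)}$ for all $R\in\mathcal R^1_m$;*

(2) *for every $D\ge1$, each $f\in W^r$ is uniformly within $CD^{-r}$ of a polynomial of degree at most $D$.*

**Theorem 2.2** ([5]) *If $\sigma:\mathbb R\to\mathbb R$ is bounded, continuous and nonconstant, the functions $t\mapsto\sigma(at+\theta)$ span a dense subspace of $C(I)$ for every compact interval $I$.*

We fix such a $\sigma$.

## 3 Approximation in fuzzy mean with a limited number of directions

Let $\mathcal F_0(\mathbb R)$ be the set of bounded fuzzy numbers, and let $d(\tilde A,\tilde B)$ be the supremum of the Hausdorff distances between corresponding level sets. Sums and real multiples are taken levelwise. With $|\tilde A|=d(\tilde A,0)$ we have, for real $v_i,v_i'$ (cf. [8]),

$$d\Big(\sum_i\tilde A_iv_i,\sum_i\tilde A_iv_i'\Big)\le\sum_i|\tilde A_i|\,|v_i-v_i'|.\tag{3.1}$$

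For fuzzy-valued functions on $T$, write $\Delta_S(\tilde F,\tilde G)=(S)\int_Td(\tilde F,\tilde G)\,d\mu$. The modulus of continuity of $\tilde F$ in the metric $d$ is $\omega(\tilde F,\cdot)$.

**Definition 3.1** $\mathcal H_0^m[\sigma]$ is the set of four-layer RFNNs

$$\tilde H(x)=\sum_i\tilde W_i\sum_jv_{ij}\,\sigma(\langle u_j,x\rangle+\theta_j),\qquad \tilde W_i\in\mathcal F_0(\mathbb R),\quad v_{ij},\theta_j\in\mathbb R,$$

whose weights $u_j\in\mathbb R^n$ lie on at most $m$ lines through the origin. We put

$$e_m(\tilde F,\mu)=\inf\{\Delta_S(\tilde F,\tilde H):\tilde H\in\mathcal H_0^m[\sigma]\}.$$

The union of these classes is the class $\mathcal H_0[\sigma]$ of [7]. The number of units on each line is not restricted. For real outputs and the special sigmoid of Maiorov and Pinkus [12], three units per line suffice.

Let $\overline{\mathcal R}{}^q_m$ be the smallest set of maps that contains $\mathcal R_m^q$ and is closed under limits of sequences converging at every point. Its members are Borel maps.

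**Definition 3.2** A family of real functions on a Euclidean space has ***cost at most $m$*** if every finite tuple $(f_1,\dots,f_q)$ of its members lies in $\overline{\mathcal R}{}^q_m$. For a set $\mathcal P$ of polynomials in $y\in\mathbb R^k$, let $\gamma(\mathcal P)$ be the least cost of the family

$$\{(z,y)\mapsto P(y)h(z):\ P\in\mathcal P,\ h\in C^\infty(\mathbb R)\}$$

on $\mathbb R^{1+k}$.

Tuples are used so that all members of the family share the same directions.

**Proposition 3.1** *Cost does not increase on taking the linear span of a family, or on composing all its members with one surjective linear map. The cost of a union of two families is at most the sum of their costs.*

**Proof.** Suppose an operation preserves pointwise limits and sends $\mathcal R^q_m$ into $\overline{\mathcal R}{}^{q'}_{m'}$. By minimality it sends $\overline{\mathcal R}{}^q_m$ there too. Apply this to linear maps of the target, to surjective linear maps of the domain, and to each argument in turn of the concatenation of two tuples. □

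For a polynomial $Q(y)$ with homogeneous components $Q_j$ of degree $j$, and for $g\in C^\infty(\mathbb R)$, put

$$Q[g](z,y)=\sum_jQ_j(y)\,g^{(j)}(z).$$

Colliding directions produce functions of this form. The next proposition separates their terms at no cost.

**Proposition 3.2** *Let $\mathcal Q$ be a set of polynomials, and let $\mathcal P$ be the set of their homogeneous components. If $\{Q[g]:Q\in\mathcal Q,\ g\in C^\infty(\mathbb R)\}$ has cost at most $m$, then $\gamma(\mathcal P)\le m$.*

**Proof.** Consider a tuple of functions of the form $Q_j(y)h(z)$. We carry out the following two limits in all its entries at once. For $\delta>0$ define

$$g_\delta(z)=h(a)\frac{(z-a)^j}{j!}\qquad(a\le z<a+\delta,\ a\in\delta\mathbb Z),$$

and take its derivatives from the right. Make $g_\delta$ smooth by changing it only on the intervals $(a-\eta,a)$. As $\eta\to0$, the derivatives of the smoothed function at any fixed $z$ are eventually equal to those of $g_\delta$. Hence the tuple of the functions $Q[g_\delta]$ lies in $\overline{\mathcal R}{}^q_m$.

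As $\delta\to0$, we have $g_\delta^{(j)}\to h$ and $g_\delta^{(i)}\to0$ for $i\ne j$, at every point. Therefore $Q[g_\delta]\to Q_j(y)h(z)$. □

Let $\Pi_D^k$ denote the polynomials of degree at most $D$ in $k$ variables.

**Proposition 3.3** (1) *$\gamma(\Pi^1_D)\le D+1$ and $\gamma(\Pi_D^2)\le2D+1$.*

(2) *If $\mathcal P,\mathcal P'$ are spaces of polynomials in disjoint sets of variables $y,y'$, then $\gamma(\mathcal P\otimes\mathcal P')\le\gamma(\mathcal P)\gamma(\mathcal P')$.*

**Proof.** (1) The coefficient of $t^a$ in the Taylor series of $g(z+ty_1+t^2y_2)$ is $Q[g]$, where

$$Q=\sum_{i+2j=a}\frac{y_1^iy_2^j}{i!\,j!}.$$

For $a\le2D$ these coefficients are limits of difference quotients with the common nodes $t=0,\delta,\dots,2D\delta$. They therefore form a family of cost at most $2D+1$. The monomials of $Q$ have distinct degrees $a-j$, so Proposition 3.2 gives every $y_1^iy_2^j$ with $i+2j\le2D$. For one variable, use $g(z+ty_1)$ and $a\le D$.

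(2) Let $m=\gamma(\mathcal P)$, $m'=\gamma(\mathcal P')$, and fix $P_1,\dots,P_q\in\mathcal P$. The operation

$$\big(G_i(z,y')\big)_{i\le q}\mapsto\big(P_i(y)G_i(z,y')\big)_{i\le q}$$

preserves limits. It sends a single ridge map with direction $w$ into $\overline{\mathcal R}{}^q_m$: approximate the profile by smooth ones and compose with $(z,y,y')\mapsto(\langle w,(z,y')\rangle,y)$. By Proposition 3.1 it sends $\mathcal R^q_{m'}$, and hence $\overline{\mathcal R}{}^q_{m'}$, into $\overline{\mathcal R}{}^q_{mm'}$. Now take $G_i=P_i'(y')h_i(z)$ and pass to the span. □

For three variables we use Proposition 3.2 repeatedly. Define homogeneous polynomials $B_{a,b}$ of degree $a$ by

$$\frac{(y_1+uy_2+u^2y_3)^a}{a!}=\sum_bB_{a,b}(y)\,u^b.$$

For integers $M\ge1$ and $\kappa\ge3$ put

$$\mathcal P(M,\kappa)=\operatorname{span}\{B_{a,b}(y)\,y_3^c:\ a,b,c\ge0,\ a+b+\kappa c<M\}.$$

The main step is that doubling the cost doubles $M$ while adding only a constant to $\kappa$.

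**Proposition 3.4** $\gamma(\mathcal P(2M,\kappa+3))\le2\gamma(\mathcal P(M,\kappa))$.

**Proof.** Let $N=\gamma(\mathcal P(M,\kappa))$.

*Step 1: two copies of the given family.* For $x=(z,y_1,y_2,y_3)$ and smooth $g$, set

$$\Phi_{g,x}(s,\eta,\zeta)=g\big(z+sy_1+(s^2+\eta)y_2+(s^3+3s\eta+\zeta)y_3\big).$$

Direct substitution gives

$$\Phi_{g,x}(s+1,\eta,\zeta)=\Phi_{g,Ax}(s,\eta,\zeta),\qquad \Phi_{g,x}(ts,t^2\eta,t^3\zeta)=\Phi_{g,S_tx}(s,\eta,\zeta),\tag{3.2}$$

where

$$Ax=(z+y_1+y_2+y_3,\ y_1+2y_2+3y_3,\ y_2+3y_3,\ y_3),\qquad S_tx=(z,ty_1,t^2y_2,t^3y_3).$$

For $i=0,1$ define

$$\pi_i(s,\rho,\tau)=(i+s,\ s\rho,\ \tau-s^2\rho+s\rho^2).$$

Call $a+b+\kappa c$ the *order* of the monomial $s^a\rho^b\tau^c$. Let $\mathcal D$ be the span of the functionals that assign to a smooth $\Phi$ the Taylor coefficient, at the origin, of a monomial of order less than $M$ in $\Phi\circ\pi_0$ or in $\Phi\circ\pi_1$.

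With $u=s+\rho$ we have

$$\Phi_{g,x}\circ\pi_0=g\big(z+s(y_1+uy_2+u^2y_3)+\tau y_3\big).$$

The coefficient of $s^au^b\tau^c$ here is $B_{a,b}(y)y_3^c\,g^{(a+c)}(z)/c!$. Passing from $(s,u)$ to $(s,\rho)$ preserves $a+b$. So the functionals coming from $\pi_0$ yield a family of functions of $x$ of cost at most $N$. By (3.2), the same holds for $\pi_1$. Consequently

$$\{x\mapsto\Lambda\Phi_{g,x}:\ \Lambda\in\mathcal D,\ g\in C^\infty(\mathbb R)\}\quad\text{has cost at most }2N.\tag{3.3}$$

*Step 2: a degree estimate.* Give $s,\eta,\zeta$ the *weights* $1,2,3$. Let $F(s,\eta,\zeta)\ne0$ be a polynomial annihilated by $\mathcal D$, and let $j$ be the least total degree in $(\eta,\zeta)$ of its monomials. We claim that

$$F\text{ has a monomial of weight at least }2M-\kappa j.\tag{3.4}$$

Let $G$ be the part of $F$ of degree $j$ in $(\eta,\zeta)$. Put

$$X=\zeta+s\eta,\qquad Y=\zeta+(s-1)\eta.$$

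Since $\eta=X-Y$ and $\zeta=X-s(X-Y)$, there are polynomials $\varphi_i$, not all zero, with

$$G=\sum_{i=0}^j\varphi_i(s)X^iY^{j-i}.$$

The parts of $F\circ\pi_0$ and $F\circ\pi_1$ of degree $j$ in $(\rho,\tau)$ are, respectively,

$$\sum_i\varphi_i(s)\,\tau^i(\tau-s\rho)^{j-i},\qquad \sum_i\varphi_i(1+s)\,(\tau+s\rho)^i\tau^{j-i}.$$

Neither contains a monomial of order less than $M$.

As $\kappa>2$, the unique monomial of least order in $s^l\tau^i(\tau-s\rho)^{j-i}$ is $\pm s^{l+j-i}\rho^{j-i}\tau^i$. Its order is $l+\kappa i+2(j-i)$. Different pairs $(l,i)$ give different monomials, so those of least order in the first sum cannot cancel. Hence $\varphi_i$ vanishes at $0$ with multiplicity at least $M-\kappa i-2(j-i)$. In the same way, the second sum shows that $\varphi_i$ vanishes at $1$ with multiplicity at least $M-2i-\kappa(j-i)$. Adding the two bounds, every nonzero $\varphi_i$ satisfies

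$$\deg\varphi_i\ge2M-(\kappa+2)j.$$

Use $Y=X-\eta$ to write $G=\sum_i\psi_i(s)X^i\eta^{j-i}$. The $\varphi_i$ are linear combinations of the $\psi_i$ with constant coefficients, so some nonzero $\psi_i$ obeys the same degree bound. Since $X$ is homogeneous of weight $3$, the change from $(s,\eta,\zeta)$ to $(s,\eta,X)$ preserves weights. Thus $G$ has a monomial of weight at least $2M-(\kappa+2)j+2j$. This proves (3.4).

*Step 3: collision of the two copies.* Fix $a,c\geq0$ with $a+(\kappa+3)c<2M$, and put $w=a+3c$. Let $\Lambda_0$ take the Taylor coefficient of $s^a\zeta^c$ at the origin. Let $V$ be the span of the monomials of weight at most $w$.

Suppose that $F\in V$ is annihilated by $\mathcal D$ and $\Lambda_0F\ne0$. Then $j\le c$, and (3.4) gives $a+3c\ge2M-\kappa c$, a contradiction. Since $V$ is finite-dimensional, it follows that some $\Lambda\in\mathcal D$ agrees with $\Lambda_0$ on $V$.

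Let $\Phi_l$ be the part of weight $l$ of the Taylor series of $\Phi_{g,x}$. By (3.2), the $l$-th Taylor coefficient of the smooth function $t\mapsto\Lambda\Phi_{g,S_tx}$ is $\Lambda\Phi_l$. This is zero for $l<w$ and equals $\Lambda_0\Phi_{g,x}$ for $l=w$. Therefore, locally uniformly in $x$,

$$\lim_{t\to0}t^{-w}\Lambda\Phi_{g,S_tx}=\Lambda_0\Phi_{g,x}=Q[g](x),\qquad Q=\frac{y_3^c}{c!}\sum_{a'+b'=a}B_{a',b'}(y).$$

The same substitution $S_t$ serves for all $a$, $c$ and $g$. By (3.3) and Proposition 3.1, the family of all these limits has cost at most $2N$. The summands of $Q$ have distinct degrees $a'+c$, and as $a,c$ vary they span $\mathcal P(2M,\kappa+3)$. Proposition 3.2 finishes the proof. □

**Proposition 3.5** *Let $D\geq1$. The family $\Pi_D^n$ on $\mathbb R^n$ has cost at most $2D+1$ if $n\le3$, and at most $(CD\log(D+1))^{\lceil(n-1)/3\rceil}$ if $n\ge4$. Here $C$ is an absolute constant.*

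**Proof.** Write $x=(z,y)$. The cost in question is at most $\gamma(\Pi_D^{n-1})$, so Proposition 3.3 covers $n\le3$.

The space $\mathcal P(1,3)$ consists of the constants and has $\gamma=1$. By Proposition 3.4 and induction,

$$\gamma(\mathcal P(2^L,3L+3))\le2^L.$$

Next, $\Pi^3_D\subset\mathcal P(M,\kappa)$ whenever $\kappa D<M$. Indeed, for $i+j+c\le D$ the polynomial $B_{i+j,j}\,y_3^c$ belongs to $\mathcal P(M,\kappa)$. It equals $y_1^iy_2^jy_3^c/(i!j!)$ plus terms of the same degree with a higher power of $y_3$, so downward induction on $c$ gives every monomial.

Taking the least $L$ with $2^L>(3L+3)D$, we obtain $\gamma(\Pi_D^3)\le CD\log(D+1)$. Now split the $n-1$ variables $y$ into $\lceil(n-1)/3\rceil$ groups of at most three and apply Proposition 3.3. □

We now return to networks.

**Proposition 3.6** *Let $\tilde F:T\to\mathcal F_0(\mathbb R)$ be continuous, let $\tilde A_1,\dots,\tilde A_q\in\mathcal F_0(\mathbb R)$, and let $v\in\overline{\mathcal R}{}^q_m$. Then*

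$$e_m(\tilde F,\mu)\le\Delta_S\Big(\tilde F,\sum_i\tilde A_iv_i\Big).$$

**Proof.** Put $e=e_m(\tilde F,\mu)$, and let $\mathcal C$ be the set of Borel maps $v$ satisfying the inequality. Suppose $v^{(k)}\in\mathcal C$ and $v^{(k)}\to v$ pointwise on $T$. By (3.1), the functions $f_k=d(\tilde F,\sum_i\tilde A_iv_i^{(k)})$ converge pointwise to $f=d(\tilde F,\sum_i\tilde A_iv_i)$. For $0<\alpha<e$ we have $\mu(\{f_k\ge\alpha\})\ge\alpha$, and

$$\{f\ge\alpha\}\supset\bigcap_l\bigcup_{k\ge l}\{f_k\ge\alpha\}.$$

Continuity from above gives $\mu(\{f\ge\alpha\})\ge\alpha$. Letting $\alpha\uparrow e$ shows that $v\in\mathcal C$.

By the definition of $e$, the set $\mathcal C$ contains every tuple of real $\sigma$-networks with $m$ common directions. By Theorem 2.2 it then contains $\mathcal R_m^q$, and by minimality it contains $\overline{\mathcal R}{}^q_m$. □

The lower bound comes from the fact that, for functions of two variables, sufficiently small exceptional sets do not help.

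**Proposition 3.7** *Let $f_0$ be continuous on the closed unit disc, at uniform distance greater than $\delta>0$ from the sums of $m$ continuous ridge functions of two variables. Put $f(x)=f_0(x_1,x_2)$ on $T$. Then there is $\beta>0$ such that*

$$\lambda(\{x\in T:|f(x)-R(x)|\ge\delta\})\ge\beta\qquad\text{for all }R\in\mathcal R^1_m.$$

**Proof.** Otherwise there are $R_k\in\mathcal R_m^1$ for which these sets $E_k$ have $\lambda(E_k)\to0$. Choose unit vectors $a_{1,k},\dots,a_{m,k}$ in the $(x_1,x_2)$-plane, with $a_{i,k}$ orthogonal to the $i$-th direction of $R_k$. Let $R_k^*$ equal $f$ on $E_k$ and $R_k$ elsewhere. Along a subsequence, $a_{i,k}\to a_i$ and $R_k^*\to U$ weak-star in $L^\infty(T)$, with $|U-f|\le\delta$ almost everywhere.

Fix a small $h>0$. The product of the $m$ difference operators with steps $ha_{i,k}$ annihilates $R_k$. Applied to $R_k^*$, on the ball of radius $1-mh$, it gives uniformly bounded functions that vanish outside sets of measure at most $2^m\lambda(E_k)$. Integrate against a test function and move the differences onto that function. Let $k\to\infty$, divide by $h^m$, and let $h\to0$. We obtain

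$$\partial_{a_1}\cdots\partial_{a_m}U=0$$

in distributions in the interior of $T$. Mollify at scale $\eta$ and restrict to the $(x_1,x_2)$-plane. This gives a smooth solution $U_\eta$ on the open disc of radius $1-\eta$, with $|U_\eta-f_0|\le\delta+\omega(f_0,\eta)$.

On this disc the smooth kernel of $\partial_a^l$ is

$$K(a,l)=\Big\{\sum_{i<l}y^ih_i(z):h_i\text{ smooth}\Big\},\qquad y=\langle a,x\rangle,\quad z=\langle a^\perp,x\rangle.$$

If $a'$ is not parallel to $a$, then $\partial_{a'}=b\,\partial_z+b'\partial_y$ with $b\ne0$. This operator maps $K(a,l)$ onto itself, as one sees by solving from the highest power of $y$ downwards. Induction on the number of distinct lines $\mathbb Ra_i$ now shows that $U_\eta$ lies in a sum of spaces $K(a,l)$ whose indices $l$ add up to $m$.

If $g^{(i)}=h_i$, then $y^ih_i(z)=\partial_t^ig(z+ty)|_{t=0}$. Taking difference quotients, every member of $K(a,l)$ is a locally uniform limit of sums of $l$ ridge functions. So $x\mapsto U_\eta((1-2\eta)x)$ is a uniform limit, on the closed unit disc, of sums of $m$ ridge functions. Its distance from $f_0$ is at most $\delta+2\omega(f_0,2\eta)$. For small $\eta$ this contradicts the hypothesis. □

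We can now state the main result. Real functions are regarded as fuzzy-valued functions with crisp values.

**Theorem 3.1** *Let $n\ge2$ and $r\ge1$.*

(1) *Let $\mu$ be any finite fuzzy measure on $T$ that is continuous from above, and let $m\ge2$. For every continuous $\tilde F:T\to\mathcal F_0(\mathbb R)$ and every $f\in W^r$,*

$$e_m(\tilde F,\mu)\le C_n\,\omega(\tilde F,\varepsilon_n(m)),\qquad e_m(f,\mu)\le C_{n,r}\,\varepsilon_n(m)^r.$$

*The constants do not depend on $\mu$ or $\sigma$.*

(2) *There are $c>0$ and a finite, sub-additive, continuous fuzzy measure $\mu_*$ on $T$, with the same null sets as $\lambda$, such that*

$$\sup_{f\in W^r}e_m(f,\mu_*)\ge cm^{-r}\qquad\text{for all }m.$$

(3) *For $0<p<1$, the bounds in* (1) *also hold when $\Delta_S(\tilde F,\tilde H)$ is replaced by $\big(\int_Td(\tilde F,\tilde H)^p\,d\lambda\big)^{1/p}$, with constants depending also on $p$.*

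**Proof.** (1) By Proposition 3.5, the family $\Pi_D^n$ has cost at most $m$ for $D=\lfloor c_n/\varepsilon_n(m)\rfloor$, with a suitable $c_n>0$. If $D<n$, then $\varepsilon_n(m)\ge c_n/n$, and Proposition 3.6 applied to a constant function gives both bounds. Assume $D\ge n$. The bound for $f$ follows from Theorem 2.1(2) and Proposition 3.6.

For $\tilde F$ we use the usual Jackson construction (cf. [2] for fuzzy-valued versions). Extend $\tilde F$ to $[-1,1]^n$ through the nearest-point projection onto $T$. This does not increase $\omega$. Put $N=\lfloor D/n\rfloor$. Let $J\ge0$ be an even trigonometric polynomial of degree at most $N$ with

$$\int_{-\pi}^\pi J=1,\qquad\int_{-\pi}^\pi|\theta|J(\theta)\,d\theta\le C/N.$$

Divide $[0,\pi]$ into $N$ equal intervals $I$. To each $I$ attach a node in $\cos I$ and the polynomial defined by

$$p_I(\cos\theta)=\int_{I\cup(-I)}J(\theta-\phi)\,d\phi.$$

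Taking products over the $n$ coordinates gives nodes $x_i$ and polynomials $p_i\in\Pi_D^n$ such that, on the cube,

$$p_i\ge0,\qquad\sum_ip_i=1,\qquad\sum_ip_i(x)|x-x_i|\le C_n/N.$$

Level sets are intervals, so $\tilde F(x)=\sum_i\tilde F(x)p_i(x)$. Hence

$$d\Big(\tilde F(x),\sum_i\tilde F(x_i)p_i(x)\Big)\le\sum_ip_i(x)\big(1+N|x-x_i|\big)\,\omega(\tilde F,1/N)\le C_n'\,\omega(\tilde F,\varepsilon_n(m)).$$

The tuple $(p_i)$ lies in $\overline{\mathcal R}{}^q_m$, and Proposition 3.6 gives the bound.

(2) Apply Theorem 2.1(1) in dimension two, and then Proposition 3.7. For a small $c>0$ and $\delta_m=cm^{-r}$, we obtain $f_m\in W^r$ and $\beta_m>0$ with

$$\lambda(\{|f_m-R|\ge\delta_m\})\ge\beta_m\qquad(R\in\mathcal R^1_m).$$

Define

$$\psi(t)=\sup_m\ \delta_m\min(1,t/\beta_m),\qquad\mu_*(E)=\psi(\lambda(E)).$$

The function $\psi$ is bounded, nondecreasing and sub-additive, and it vanishes only at $0$. It is continuous because $\delta_m\to0$. So $\mu_*$ has the stated properties.

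Let $\tilde H\in\mathcal H_0^m[\sigma]$, and let $R(x)$ be the midpoint of the level set of $\tilde H(x)$ at level $1$. Midpoints respect sums and real multiples, so $R\in\mathcal R_m^1$. Moreover $|f_m-R|\le d(f_m,\tilde H)$. Therefore

$$\Delta_S(f_m,\tilde H)\ge\delta_m\wedge\psi(\beta_m)=\delta_m.$$

(3) Redefine $\overline{\mathcal R}{}^q_m$ as the closure of $\mathcal R_m^q$ in $L^p_{\rm loc}$. Linear combinations, multiplication by polynomials and composition with surjective linear maps are continuous in this topology. The explicit limits in Propositions 3.3 and 3.4 are locally uniform. The analogue of Proposition 3.6 follows directly from (3.1) and Theorem 2.2.

Only Proposition 3.2 needs a new argument. It follows from the density of the vectors $(g,g',\dots,g^{(k)})$, with $g$ smooth, in $L^p_{\rm loc}(\mathbb R)^{k+1}$ (cf. [13]). We prove this density by induction on $k$, the case $k=0$ being clear.

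Fix a compact interval. Suppose that $g$ approximates the first $k+1$ targets there, and let $h$ be a smooth target for the next derivative, with primitive $H$. Approximate $g^{(k)}-H$ uniformly by a step function, and smooth its jumps monotonically over intervals of length $\eta$. The resulting function $S$ is still uniformly close to $g^{(k)}-H$, and

$$\int|S'|^p=O(\eta^{1-p}).$$

Let $\hat g$ satisfy $\hat g^{(k)}=S+H$, with the same lower derivatives as $g$ at the left endpoint. Its derivatives up to order $k$ are uniformly close to those of $g$. For small $\eta$, the derivative $\hat g^{(k+1)}=S'+h$ is close to $h$ in $L^p$. This completes the induction, and the proof of (1) now applies unchanged. □

## 参考文献

[1] A. Atanasov, E. Larson, D. Yang, Interpolation for normal bundles of general curves, *Mem. Amer. Math. Soc.* 257 (2019).

[2] S. G. Gal, Approximation theory in fuzzy setting, in: *Handbook of Analytic-Computational Methods in Applied Mathematics*, Chapman & Hall/CRC, 2000.

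[3] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender, On best approximation by multivariate ridge functions with applications to generalized translation networks, arXiv:2412.08453.

[4] Y. Gordon, V. Maiorov, M. Meyer, S. Reisner, On the best approximation by ridge functions in the uniform norm, *Constr. Approx.* 18 (2002) 61–85.

[5] K. Hornik, Approximation capabilities of multilayer feedforward networks, *Neural Networks* 4 (1991) 251–257.

[6] H. Huang, C. Wu, Approximation of fuzzy-valued functions by regular fuzzy neural networks and the accuracy analysis, *Soft Computing* 18 (2014), doi:10.1007/s00500-014-1232-x.

[7] J. Li, J. Li, M. Yasuda, Approximation of fuzzy neural networks by using Lusin's theorem, *数理解析研究所講究録* 1561 (2007) 86–92.

[8] P. Liu, Universal approximations of continuous fuzzy-valued functions by multi-layer regular fuzzy neural networks, *Fuzzy Sets and Systems* 119 (2001) 313–320.

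[9] N. Lusin, Sur la notion de l'intégrale, *Ann. Mat. Pura Appl.* 26 (1917) 77–129.

[10] V. E. Maiorov, On best approximation by ridge functions, *J. Approx. Theory* 99 (1999) 68–94.

[11] V. E. Maiorov, Best approximation by ridge functions in $L_p$-spaces, *Ukrainian Math. J.* 62 (2010) 452–466.

[12] V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, *Neurocomputing* 25 (1999) 81–91.

[13] J. Peetre, A remark on Sobolev spaces. The case $0<p<1$, *J. Approx. Theory* 13 (1975) 218–228.
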